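# The Strong Product Is the True Cost of Cooperative Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exp3-α² is an algorithm for agents that communicate over a network and observe a common loss sequence through a feedback graph. Its regret bound depends on the independence number of the strong product of the two graphs. The known lower bound involves only the product of the two independence numbers, which can be exponentially smaller. We show that the strong product is not an artifact of the analysis. For every network, every feedback graph can be padded, raising its independence number by at most three, so that the algorithm attains its upper bound up to an absolute constant. The dependence on the strong product persists for a broad class of learning rates. In particular, almost every network has a feedback graph on which the algorithm gains only a logarithmic factor from one-hop cooperation, although both independence numbers are logarithmic. The proof shows that a single oblivious loss sequence can drive the agents to different, prescribed loss estimates.

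## 1 Introduction

In online learning with a feedback graph $F$ (Mannor and Shamir, 2011), playing an action reveals the losses of its neighbors in $F$. For an undirected graph with self-loops, the optimal regret over a long horizon $T$ is $\sqrt{\alpha(F)T}$ up to logarithmic factors, where $\alpha$ denotes the independence number (Alon et al., 2017).

Cesa-Bianchi, Cesari and Della Vecchia (2024) consider a network $N$ of such learners. The agents are activated at random, face the same losses, and share feedback up to distance $n$. If $Q$ agents are active per round on average and $K$ is the action set, their algorithm Exp3-α² has network regret $R_T$ satisfying
$$
\frac{R_T}{Q}=O\left(\sqrt{\Big(n+1+\frac{\alpha(N^n\boxtimes F)}{Q}\Big)T\ln|K|}\right) \tag{1}
$$
for $T>n$, with an absolute constant (see the proof of their Theorem 1). Here $\boxtimes$ is the strong product. Their lower bound argument gives $\sqrt{\alpha(N^n)\alpha(F)T/Q}$. It nearly matches the graph term of (1) when $\alpha(N^n\boxtimes F)=\alpha(N^n)\alpha(F)$, and leaves the other pairs of graphs open.

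There is a natural reason to suspect that (1) is loose on those pairs. The strong product enters through a variance bound that allows every agent to hold an unrelated distribution over the actions. If the distributions coincide, the same bound holds with $\alpha(N^n)\alpha(F)$. The agents start from the same weights and use unbiased estimates of the same losses, so one might expect them to stay close to each other.

In this work we show that they do not, and that the algorithm pays for the whole strong product. More precisely, given any $N$, $n$ and $F$, we add polynomially many actions to $F$, covered by three cliques. The resulting graph $F^+$, with action set $K^+$, satisfies
$$
\alpha(F^+)\le\alpha(F)+3,\qquad \alpha_\boxtimes\le\alpha(N^n\boxtimes F^+)\le4\alpha_\boxtimes,\qquad\text{where }\alpha_\boxtimes=\alpha(N^n\boxtimes F). \tag{2}
$$
The network is left unchanged. On $(N,F^+)$, and for all horizons beyond a polynomial threshold, an oblivious adversary forces Exp3-α² to attain (1), including the delay term and the logarithm. The dependence on $\alpha_\boxtimes$ remains if the learning rates are rescaled, or replaced by agent-specific multiples of $1/\sqrt t$ or $1/\sqrt T$. Table 1 compares the bounds.

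| | Any $N$ and $F$ | Example of Section 6 |
|---|---|---|
| Upper bound (Cesa-Bianchi et al., 2024) | $\sqrt{(n+1+\alpha_\boxtimes/Q)\,T\ln\lvert K^+\rvert}$ | $\sqrt{\lvert A\rvert T}$ |
| Lower bound (Cesa-Bianchi et al., 2024) | $\sqrt{\alpha(N^n)\alpha(F)\,T/Q}$ | $\sqrt T$ |
| Lower bound, standard rates (Theorem 1) | $\sqrt{(n+1+\alpha_\boxtimes/Q)\,T\ln\lvert K^+\rvert}$ | $\sqrt{\lvert A\rvert T}$ |
| Lower bound, any regular rates (Theorem 2) | $\sqrt{\alpha_\boxtimes T/Q}$ | $\sqrt{\lvert A\rvert T}$ |

*Table 1: Worst-case bounds on $R_T/Q$ for Exp3-α² on $(N,F^+)$. The set of agents is $A$. The last column omits logarithmic factors.*

Our main technical contribution is Lemma 2. The adversary can neither address an individual agent nor see what the agents do, but the lemma lets it prescribe their estimates one agent at a time. The added actions serve as memory cells. Rare plays create random differences between the agents, and the communication network itself is used to turn these into deterministic differences. Lemmas 3 and 4 then convert the resulting disagreement into regret.

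## 2 Further related work

**Cooperative learning.** Exp3-α² extends the Exp3-Coop algorithm of Cesa-Bianchi, Gentile and Mansour (2019). The lower bounds for stochastic activations (Cesa-Bianchi, Cesari and Monteleoni, 2020; Della Vecchia and Cesari, 2021; Cesa-Bianchi et al., 2024) activate an independent set of agents and reduce to isolated learners. This method cannot go beyond $\alpha(N^n)\alpha(F)$. Bar-On and Mansour (2019) and Yi and Vojnović (2023) study individual regret, and Qiu, Zhang and Cesa-Bianchi (2026) study agent-specific losses. These three works use bandit feedback, where the independence number of the strong product always factors.

**Lower bounds for exponential weights.** Algorithm-specific lower bounds are known for adaptive adversaries (Dani and Hayes, 2006), combinatorial actions (Audibert, Bubeck and Lugosi, 2011), and expert advice (Gravin, Peres and Sivan, 2017). Our use of a convex potential to bound regret from below follows Gofer and Mansour (2016). We also exploit the well-known heavy tails of importance-weighted estimates; see, e.g., Neu (2015). Ma and Zhou (2023) steer a single bandit learner toward a target action by corrupting its losses. Here one fixed loss sequence must steer many learners toward different targets.

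## 3 Notation and setting

All graphs are undirected, and every vertex is adjacent to itself. In $N^n$, two agents are adjacent when their distance in $N$ is at most $n$. Two vertices of a strong product are adjacent when they are adjacent in both coordinates.

The loss vectors $\ell_1,\dots,\ell_T$ have entries in $[0,1]$ and are fixed in advance. In round $t$, each agent $v\in A$ is active with probability $q(v)$ and, if active, draws an action from $p_t(\cdot,v)$. Given the past, the agents do this independently. We set $Q=\sum_vq(v)$. As in the lower bound of Cesa-Bianchi et al. (2024), we allow $q(v)=0$; such agents only forward messages. The network regret is
$$
R_T=\max_i\sum_{v}q(v)\,\mathbb E\sum_{t=1}^T\big(\langle p_t(\cdot,v),\ell_t\rangle-\ell_t(i)\big).
$$

We run the algorithm on the graph $F^+$ of Definition 1 below. Let $B_t(i,v)$ indicate that some agent within distance $n$ of $v$ plays an action adjacent to $i$ in round $t$. Let $b_t(i,v)$ be the probability of this event given the past. Exp3-α² uses
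$$
\widehat\ell_t(i,v)=\frac{\ell_t(i)B_t(i,v)}{b_t(i,v)},\qquad \widehat L_t=\sum_{s\le t}\widehat\ell_s,\qquad p_t(i,v)\propto\exp\big(-\eta_t(v)\widehat L_{t-n-1}(i,v)\big).
$$
The rate $\eta_t(v)$ is determined by the rounds before $t$. The *standard rates*, for which (1) is proved, are
$$
\eta_t(v)=\sqrt{\frac{\ln|K^+|}{\sum_{s=n+2}^tX_s(v)}},\qquad X_s(v)=n+\sum_i\frac{p_s(i,v)}{b_s(i,v)}.
$$
This definition is implicit, since $X_t$ depends on $\eta_t$. Our proofs apply to any solution, and also if the sum stops at $t-1$.

Let $t_0=\lceil T/8\rceil$.

**Assumption 1 (Regular rates).** There are numbers $\Lambda\ge1$ and $\eta(v)$ such that, whenever the first $t_0$ loss vectors are zero, the following hold surely for all $v$ with $q(v)>0$ and all $t_0<t\le T$:

1. $\eta_t(v)$ is nonincreasing in $t$, and $1/\Lambda\le\eta_t(v)\sqrt T\le\Lambda$;
2. $\eta_{t_0+1}(v)=\eta(v)$ and $\eta_t(v)\ge\big(1-\Lambda(t-t_0)/T\big)\eta(v)$.

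The rates $\kappa(v)/\sqrt t$ and $\kappa(v)/\sqrt T$ are regular for all constants $\kappa(v)>0$. So are the standard rates and their constant multiples. Indeed, play is uniform up to round $t_0+1$, and $1\le X_s(v)\le n+|K^+|/q(v)$. For the standard rates and large $T$ one can therefore take $\Lambda=O(n+|K^+|/q_{\min})$, where $q_{\min}$ is the least positive $q(v)$.

Throughout, we assume
$$
T\ge\Pi^C,\qquad\text{where }\Pi=2|A||K|(n+1)(1+1/Q)\Lambda \tag{3}
$$
and $C$ is a sufficiently large absolute constant. We write $\mathrm{poly}$ for any quantity bounded by an absolute power of $\Pi\ln T$. By (3), each such quantity is at most $T^{0.001}$.

We use two scales, $M=T^{0.51}$ and $H=T^{0.53}$. For $t>t_0$, Assumption 1 gives
$$
\widehat L_{t-n-1}(i,v)\ge\min_j\widehat L_{t-n-1}(j,v)+M/8\quad\Longrightarrow\quad p_t(i,v)\le T^{-10}. \tag{4}
$$

A *block* is a run of rounds in which a fixed set of actions has a fixed loss and all other actions have loss zero, followed by $n$ rounds with zero losses. At the end of a block, the delayed estimates are up to date.

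## 4 Steering the agents

In this section we define the hard instance and show how the adversary controls the estimates. Fix $N$, $F$, $n\ge0$ and $0<Q\le\alpha(N^n)/4$.

Among the maximum independent sets of $N^n\boxtimes F$, choose one, $\mathcal I$, that involves as few agents as possible. Let
$$
S_v=\{i:(v,i)\in\mathcal I\},\qquad V=\{v:S_v\ne\varnothing\},\qquad m=|V|.
$$
For $U\subseteq V$, let $\Gamma(U)$ be the set of agents of $V$ within distance $n$ of $U$ in $N$, and define
$$
\overline U=V\setminus\Gamma\big(V\setminus\Gamma(U)\big)=\{v\in V:\Gamma(v)\subseteq\Gamma(U)\}.
$$
The following fact uses the adjacency-reducing argument of Shannon (1956).

**Lemma 1.** *If $|U|\le1$, then $\overline U=U$.*

*Proof.* The empty case is clear. Suppose that $\Gamma(v)\subseteq\Gamma(u)$ for distinct $u,v\in V$, and replace each $(u,i)\in\mathcal I$ by $(v,i)$. If a new pair $(v,i)$ were equal or adjacent to some $(w,j)\in\mathcal I$ with $w\ne u$, then $(u,i)$ would be adjacent to $(w,j)$, which is impossible. Moreover, $S_u$ is independent in $F$. We thus obtain a maximum independent set with fewer agents, a contradiction. ∎

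Number the agents of $V$ as $v_0,\dots,v_{m-1}$. Let $q(v_j)$ be proportional to $|S_{v_j}|+j/m$, with total $Q$, and let $q$ vanish outside $V$. Since $|S_v|\le\alpha(F)$ and $\alpha_\boxtimes\ge\alpha(N^n)\alpha(F)$, all $v\in V$ and $u\in V\setminus\{v\}$ satisfy
$$
\frac{Q|S_v|}{2\alpha_\boxtimes}\le q(v)\le\frac{2Q|S_v|}{\alpha_\boxtimes}\le\frac12,\qquad\Big|\ln\frac{q(u)}{q(v)}\Big|\ge\rho:=\frac1{2m|K|}. \tag{5}
$$
In all proofs below, agents are elements of $V$.

**Definition 1.** Let $k=(2|A||K|)^{50}$. The graph $F^+$ is obtained from $F$ by adding a *hub* $a$, an action $o$, and five cliques $P_0,P_1,P_2,P_3,Z$ of $k$ actions each. Write $P_4=K\cup\{o\}$. We add all edges

- between $P_h$ and $P_{h+1}$, for $h=0,1,2,3$;
- between $Z$ and the other new actions;
- between $a$ and all other actions.

The cliques $P_0\cup P_1$, $P_2\cup P_3$ and $Z\cup\{a,o\}$ cover the new actions. Each contributes at most one vertex to an independent set of $F^+$, and at most $\alpha(N^n)$ vertices to an independent set of $N^n\boxtimes F^+$. This proves (2). Note that there are no edges between $Z$ and $K$.

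We can now state the key result.

**Lemma 2.** *Under Assumption 1, for every $g:K\times V\to[0,M]$ there is a fixed sequence of blocks with the following property. It occupies rounds $t_0+1,\dots,t_1$, where $t_1<t_0+T^{0.91}$. If the earlier losses are zero, then with probability at least $1/2$, simultaneously for all $v\in V$ and up to errors of at most $T^{0.2}$,*
$$
\widehat L_{t_1}(i,v)-\widehat L_{t_1}(a,v)\quad\begin{cases}=-g(i,v)&\text{if }i\in K,\\ =-M&\text{if }i\in Z,\\ \ge0&\text{otherwise.}\end{cases}
$$

*Proof.* We track the estimates with an idealized table $y:K^+\times V\to\mathbb R$, initially zero. There will be $\mathrm{poly}$ blocks. Barring the failure events described below, each block increases $\|\widehat L-y\|_\infty$ by at most $T^{0.1}$, so this error stays below $T^{0.2}/2$. We analyze each block conditionally on a past without failures.

Call $j$ a *contender* of agent $u$ if $y(j,u)<\min_iy(i,u)+M/4$.

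**Step 1: pushes.** To *push* a set $J$ of actions by $d\in[0,6H]$, we run a block in which these actions have loss $d/\tau$ for $\tau=\lceil T^{0.9}\rceil$ rounds. Given $W\subseteq V$, let $y_\xi=y+\xi d\,\mathbb 1_{J\times W}$. We say that the push is *recorded by $W$* if, for all $i\in J$ and in every table $y_\xi$ with $\xi\in[0,1]$:

(i) each $v\in W$ has a neighbor $u\in\Gamma(v)$ whose contenders are all adjacent to $i$;

(ii) for $v\notin W$, no contender of any $u\in\Gamma(v)$ is adjacent to $i$.

In this case we replace $y$ by $y_1$.

To bound the error, compare the changes in the estimates with the changes in $y_\xi$, where $\xi$ is the elapsed fraction of the $\tau$ rounds. Stop as soon as one of the differences exceeds $T^{0.1}$. Up to and including that round, all agents use estimates within $T^{0.2}$ of a common table $y_\xi$. By (4), each non-contender has probability at most $T^{-10}$.

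In case (ii), agent $v$ therefore never observes $i$, except with probability $T^{-8}$. In case (i), we have $b_t(i,v)\ge q(u)/2$. The stopped difference is then a martingale with variance at most $2d^2/(q(u)\tau)\le\mathrm{poly}\cdot T^{0.16}$. By Kolmogorov's inequality and a union bound, the push fails with probability at most $T^{-0.03}$.

A push recorded by all of $V$ is called *public*. Every push of $\{a\}$ is public.

We begin by pushing $K^+\setminus\{a\}$ by $3H$. During this block the estimate of the hub stays at zero, so $p_t(a,v)\ge1/|K^+|$ and $b_t(i,v)\ge q(v)/|K^+|$. The same variance bound lets us treat this push as public.

The table is now *at rest*. By this we mean that
$$
y(i,v)=y(a,v)+3H+f(i,v)\quad\text{for all }i\ne a,\qquad\text{with }0\le f\le H.
$$
We call $f(i,\cdot)$ the *content* of $i$. Actions that have not yet been used have content zero. At rest the hub is the only contender, so every push of other actions is public.

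**Step 2: reads.** Let $J$ be a clique that does not contain $a$. To *lower* $J$ by $d$ from rest, we push $K^+\setminus(J\cup\{a\})$ by $d$, and then push $\{a\}$ by $d$. Both pushes are public. Relative to the hub, $J$ moves down by $d$ and nothing else changes. To *restore* $J$, we push it by $d$. This is also public, because all contenders stay in the clique $J\cup\{a\}$.

Let $j\in P_h$ with $h\in\{1,2,3\}$. Let $\vartheta\in[0,H]$ satisfy $|f(j,v)-\vartheta|\ge M/2$ for all $v$, and put $U_j=\{v:f(j,v)<\vartheta\}$. To *read $j$ at threshold $\vartheta$*, we take an unused $c\in P_{h-1}$, push it by $\vartheta$, and lower $\{c,j\}$ by $6H$.

The only contender is now $j$ for the agents in $U_j$, and $c$ for the others. Every $i\in P_{h+1}$ is adjacent to $j$ and not to $c$, so a push of $i$ is recorded by $\Gamma(U_j)$. After making such pushes we restore $\{c,j\}$.

Thus a read adds any chosen nonnegative multiples of $\mathbb 1_{\Gamma(U_j)}$ to the contents of actions in $P_{h+1}$, as long as the contents stay at most $H$. We call $\Gamma(U_j)$ the *output* of the read. In particular, for any $U\subseteq V$:

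$(\ast)$ If the content of $j$ is at least $M$ on $\Gamma(U)$ and zero elsewhere, then reading $j$ at threshold $M/2$ has output $V\setminus\overline U$.

**Step 3: choosing an agent.** So far all agents have the same table. We now treat them one at a time, in $m$ stages. Suppose that $m'$ agents have been treated, and let $V'$ be the set of the others. We maintain the invariant that the content of $o$ is $m'M$ on $V'$ and $(m'-1)M$ on the treated agents.

Set
$$
\delta=\frac1{20m^2},\qquad\beta=\frac{\delta\rho}2,\qquad\varepsilon=\beta\delta,\qquad r=\Big\lceil\frac{64m^2}{\beta^2\varepsilon^2}\Big\rceil.
$$
Let $\eta'=\min_{u\in V'}\eta(u)$. For a gap $G\in[0.7\ln T/\eta',\,0.8\ln T/\eta']$, define $\mu_u=q(u)e^{-\eta(u)G}$.

For distinct $u,w\in V'$, we have $\ln(\mu_u/\mu_w)=x_0-x_1G$, where $|x_0|\ge\rho$ by (5). The set of $G>0$ with $|x_0-x_1G|<\delta|x_0|$ is either empty or an interval whose endpoints have ratio $(1+\delta)/(1-\delta)\le e^{3\delta}$. Since $3\delta\binom m2<\ln(8/7)$, some admissible $G$ avoids all these intervals. Fix it, and let $u^\star$ maximize $\mu_u$ over $V'$. Then
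$$
\mu_u\le e^{-\delta\rho}\mu_{u^\star}\le(1-\beta)\mu_{u^\star}\qquad\text{for all }u\in V'\setminus\{u^\star\}.
$$
This stage treats $u^\star$. Since $T^{-0.8}/\mathrm{poly}\le\mu_{u^\star}\le T^{-0.7}$, the number $\tau'=\lceil\varepsilon/\mu_{u^\star}\rceil$ lies in $[T^{0.69},T^{0.81}]$.

**Step 4: trials.** In a *trial*, we take an unused $j\in P_1$ and lower $\{o\}$ by $3H+m'M+G\le6H$. We then run a block in which $j$ has loss $M/\tau'$ for $\tau'$ rounds, and finally restore $\{o\}$.

During the block, $o$ lies below the hub by $G$ on $V'$, and by $G+M$ elsewhere. Only the estimates of $j$ change, and they can only increase. Hence every action other than $o$ and $a$ has probability at most $T^{-10}$. The same holds for $a$ at the treated agents. For $u\in V'$, Assumption 1 and the bound on the tracking error give
$$
q(u)p_t(a,u)=(1\pm T^{-0.08})\mu_u. \tag{6}
$$

Let $\nu_u$ count the plays of $a$ by $u$ in the block. Put $\nu=\sum_u\nu_u$ and $U=\{u:\nu_u>0\}$.

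The action $j$ is adjacent to $a$ but not to $o$, so $b_t(j,v)\le2m\mu_{u^\star}\le1/\tau'$. Each observation of $j$ therefore increases its estimate by at least $M$. The total increase for each agent has mean $M$, so it exceeds $H$ with probability at most $T^{-0.02}$.

The trial fails if some increase exceeds $H$, or if an action other than $o$ and $a$ is played in the block. Otherwise we add the actual increases to the table. The content of $j$ then lies in $[M,H]$ on $\Gamma(U)$ and is zero elsewhere.

By Lemma 1, we have $\mathbb 1\{v\in\overline U\}=\nu_v$ whenever $\nu\le1$. It follows that $|\mathbb 1\{v\in\overline U\}-\nu_v|\le\nu(\nu-1)$ in all cases. The bound (6) holds whatever happens within the block, so $\mathbb E[\nu(\nu-1)]\le2m^2\varepsilon^2=\beta\varepsilon/10$. Using (6) also for $\mathbb E\nu_v$, we obtain
$$
\mathbb P(u^\star\in\overline U)\ge(1-\beta/4)\varepsilon,\qquad\mathbb P(v\in\overline U)\le(1-3\beta/4)\varepsilon\quad\text{for }v\ne u^\star. \tag{7}
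$$

**Step 5: completing a stage.** Take an unused $j'\in P_2$ and run $r$ trials. After each trial, use $(\ast)$ to add $M\mathbb 1_{V\setminus\overline U}$ to the content of $j'$. At the end, $f(j',v)=M(r-C_v)$, where $C_v$ counts the trials with $v\in\overline U$.

The difference between $C_v$ and the sum of the corresponding conditional probabilities is a martingale sum with variance at most $r$. By Chebyshev's inequality, it is smaller than $\beta\varepsilon r/4$ in absolute value for every $v$, except with probability $1/(4m)$. Outside this failure event, (7) gives
$$
C_{u^\star}>(1-\beta/2)\varepsilon r>C_v\qquad\text{for all }v\ne u^\star.
$$
Reading $j'$ at threshold $M\big(r-\lfloor(1-\beta/2)\varepsilon r\rfloor-\tfrac12\big)$ thus has output $\Gamma(u^\star)$. We use this read to give an unused $j''\in P_3$ the content $M\mathbb 1_{\Gamma(u^\star)}$.

By $(\ast)$ and Lemma 1, reading $j''$ has output $V\setminus\{u^\star\}$. On this set of agents we add $M$ to the content of $o$, which maintains the invariant. We also add $g(i,u^\star)$ to the content of each $i\in K$.

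**Step 6: conclusion.** After all stages, $f(i,v)=\sum_ug(i,u)-g(i,v)$ for $i\in K$. We finish with public pushes:

- each $i\in K$ by $mM-\sum_ug(i,u)$;
- the clique $Z$ by $(m-1)M$;
- all remaining actions except the hub by $mM$;
- finally, the hub by $3H+mM$.

The table now has the required form.

Each of $P_0,\dots,P_3$ supplies at most $2mr\le2^{41}m^{19}|K|^4\le k$ actions. Contents written by reads are at most $rM\le H$. The total length is at most $\mathrm{poly}\cdot T^{0.9}$, and the total failure probability is at most $1/4+\mathrm{poly}\cdot T^{-0.02}\le1/2$. No choice made above depends on a random outcome, so the loss sequence is fixed in advance. ∎

## 5 Lower bounds

In this section we steer the agents to the independent set $\mathcal I$ and make them pay for it. The loss sequence has four phases and a parameter $\lambda\in\{0,1\}$.

1. The first $t_0$ loss vectors are zero.
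2. We apply Lemma 2 with $g(i,v)=M\,\mathbb 1\{i\in S_v\}$. Let $\mathcal E$ be the event that its conclusion holds.
3. We run one block in which every action has loss $\lambda$ for $t_0$ rounds. It ends at $t_2=t_1+t_0+n$.
4. In the remaining rounds, the hub has loss zero and every other action has loss one.

Call a pair $(i,v)$ *favored* if $i\in S_v\cup Z$. On $\mathcal E$, the favored actions of each agent are tied up to $2T^{0.2}$ at time $t_1$, and all other actions trail them by at least $M-2T^{0.2}$.

Consider a round in which all unfavored pairs have probability at most $T^{-10}$. Since $\mathcal I$ is independent and $Z$ has no edges to $K$,
$$
q(v)p_t(i,v)\le b_t(i,v)\le q(v)p_t(i,v)+T^{-9}\qquad\text{for all }i\in S_v. \tag{8}
$$
In other words, agent $v$ gets essentially no help with the actions in $S_v$.

Let $R_T(v)=\mathbb E\sum_t\big(\langle p_t(\cdot,v),\ell_t\rangle-\ell_t(a)\big)$, so that $R_T\ge\sum_vq(v)R_T(v)$. With the convention $\eta_{T+1}=\eta_T$, define the potential
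$$
\psi_t(v)=\frac1{\eta_{t+1}(v)}\ln\sum_{i\in K^+}\exp\Big(-\eta_{t+1}(v)\big(\widehat L_t(i,v)-\widehat L_t(a,v)\big)\Big).
$$
Phase 2 moves cumulative losses by much more than $\sqrt T$. The next lemma, proved in Appendix A, shows that the agents cannot profit from this.

**Lemma 3.** *Under Assumption 1, every $v\in V$ satisfies*
$$
R_T(v)\ge\mathbb E\big[(\psi_{t_2}(v)-M)\mathbb 1_{\mathcal E}\big]-T^{0.45}.
$$

We can now show that (1) is tight.

**Theorem 1.** *Let $N$ and $F$ be any graphs, $n\ge0$, and $0<Q\le\alpha(N^n)/4$. There are activation probabilities with sum $Q$ such that, for every $T$ satisfying (3), some loss sequence forces Exp3-α², run on $(N,F^+)$ with the standard rates, to incur*
$$
\frac{R_T}{Q}\ge\frac1{40}\sqrt{\Big(n+1+\frac{\alpha(N^n\boxtimes F)}Q\Big)T\ln|K^+|}.
$$
*By (2), this matches the upper bound (1) for $(N,F^+)$ up to an absolute constant.*

*Proof.* Take $\lambda=0$, so that the estimates are frozen during phase 3. Write $x=n+1+\alpha_\boxtimes/Q$.

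On $\mathcal E$, throughout this phase, favored pairs have probability at least $1/(2|K^+|)$ and unfavored pairs have probability at most $T^{-10}$. By (8), $b_t(i,v)\le2q(v)p_t(i,v)$ for $i\in S_v$. Together with (5), this gives
$$
X_t(v)\ge n+\max\Big\{1,\frac{|S_v|}{2q(v)}\Big\}\ge n+\max\Big\{1,\frac{\alpha_\boxtimes}{4Q}\Big\}\ge\frac x8.
$$
The phase has at least $T/8$ rounds, so $1/\eta_{t_2+1}(v)\ge\frac18\sqrt{xT/\ln|K^+|}$.

Keep only the terms of $Z$ in the potential. Since $|K^+|\le k^2$, on $\mathcal E$ we get
$$
\psi_{t_2}(v)-M\ge\frac{\ln k}{\eta_{t_2+1}(v)}-T^{0.2}\ge\frac1{16}\sqrt{xT\ln|K^+|}-T^{0.2}.
$$
Lemma 3 and $\mathbb P(\mathcal E)\ge1/2$ yield $R_T(v)\ge\frac1{32}\sqrt{xT\ln|K^+|}-2T^{0.45}$. Multiplying by $q(v)$ and summing over $v$ concludes the proof. ∎

This argument exploits the reaction of the standard rates to a large variance, so one might hope to escape it by retuning. The next lemma, proved in Appendix B, shows that the variance is harmful for all regular rates. For $\lambda=1$ and $0\le t\le t_0$, define the martingales
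$$
D_t(i,v)=\widehat L_{t_1+t}(i,v)-\widehat L_{t_1}(i,v)-t.
$$
Fix $z\in Z$ and let $\sigma=\sqrt{\alpha_\boxtimes T/Q}$.

**Lemma 4.** *Let $\lambda=1$ and let Assumption 1 hold. Conditionally on any history up to time $t_1$ that lies in $\mathcal E$, each $v\in V$ has an action $i\in S_v$ with*
$$
\mathbb E\,|D_{t_0}(i,v)-D_{t_0}(z,v)|\ge10^{-5}\sigma.
$$

**Theorem 2.** *Consider the graphs and activation probabilities of Theorem 1. For all learning rates satisfying Assumption 1 and every $T$ satisfying (3), some loss sequence forces Exp3-α² to incur*
$$
\frac{R_T}Q\ge10^{-6}\sqrt{\frac{\alpha(N^n\boxtimes F)\,T}{Q}}.
$$

*Proof.* Take $\lambda=1$. Condition on a history in $\mathcal E$, and let $i$ be given by Lemma 4. Then
$$
\psi_{t_2}(v)-M\ge D_{t_0}(a,v)-\min\{D_{t_0}(i,v),D_{t_0}(z,v)\}-T^{0.2}.
$$
All three martingales have mean zero. The right-hand side therefore has expectation $\frac12\mathbb E|D_{t_0}(i,v)-D_{t_0}(z,v)|-T^{0.2}$. Since $\sigma\ge\sqrt T$, Lemmas 3 and 4 give
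$$
R_T(v)\ge\tfrac14\,10^{-5}\sigma-2T^{0.45}\ge10^{-6}\sigma.
$$
Multiply by $q(v)$ and sum over $v$. ∎

## 6 An example

We now show how large the improvement over the previous lower bound can be. Let $N$ be an Erdős–Rényi graph on $A$ with parameter $1/2$. Let $F$ be its complement with self-loops added, and take $n=Q=1$.

The diagonal $\{(v,v):v\in A\}$ is independent in $N\boxtimes F$, a classical observation (see Lovász, 1979). Hence $\alpha_\boxtimes\ge|A|$. With probability tending to one, $N$ has diameter two and both $\alpha(N)$ and $\alpha(F)$ lie between $4$ and $2\log_2|A|$. Since $\ln|K^+|=\Theta(\ln|A|)$, Theorem 1 gives the following.

**Corollary 1.** *For almost every network $N$, there is a feedback graph $F^+$ of polynomial size with $\alpha(N)\alpha(F^+)=O(\ln^2|A|)$ and the following property. For suitable activation probabilities with sum one, and all $T$ above a fixed power of $|A|$, the worst-case regret of Exp3-α² with $n=1$ and the standard rates is $\Omega(\sqrt{|A|T\ln|A|})$.*

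By Theorem 2, the regret is $\Omega(\sqrt{|A|T})$ for all regular rates. On the same instance, (1) gives $O(\sqrt{|A|T}\ln|A|)$ for $n=0$ and $O(\sqrt T\ln|A|)$ for $n=2$. Thus, in the worst case, one-hop communication is barely better than none, while a second hop removes the polynomial dependence on $|A|$.

The example also shows that our theorems cannot extend to all algorithms. Following the center-based approach of Bar-On and Mansour (2019), partition $N$ into at most $\alpha(N)$ stars centered at a maximal independent set. Each center simulates Exp3-α² with delay parameter $3$ as if its star were a clique, so that all members hold the same distribution. The center can compute $p_t$ by the end of round $t-3$, which leaves time to send it to the members.

Summing (1) over the stars and applying the Cauchy–Schwarz inequality gives regret $O(\sqrt T\ln^{3/2}|A|)$. This strategy uses only one-hop messages, though it needs the partition in advance. It beats Exp3-α² by a factor of order at least $\sqrt{|A|}/\ln|A|$.

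## 7 Conclusions

We showed that no sharper analysis of Exp3-α² can replace the strong product in (1) by the product of the independence numbers. After a padding that preserves both quantities up to constant factors, the bound is tight for every network, radius and feedback graph. Retuning within the class of regular rates does not remove the strong product. Common losses and unbiased estimates are thus not enough to keep cooperating agents in agreement.

Our proof needs the added actions, and we leave open whether the same holds on every unpadded pair $(N,F)$. We did not optimize the size of the padding or the threshold on $T$. The construction also uses the fact that exponential weights almost never plays a trailing action. It therefore does not cover forced exploration or regularizers with polynomial tails.

## A Proof of Lemma 3

Fix $v$ and drop it from the notation. For $t>t_0$, let $\widetilde p_t\propto\exp(-\eta_t\widehat L_{t-1})$ be the distribution computed without delay. Define
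$$
\omega_t=\langle\widetilde p_t,\widehat\ell_t\rangle,\qquad\mathrm{reg}_t=\langle\widetilde p_t,\ell_t\rangle-\ell_t(a).
$$

**Removing the delay.** Suppose that $\ell_t$ is a positive multiple of $\mathbb 1_J$. By the block structure, $\widehat L_{t-1}-\widehat L_{t-n-1}$ is nonnegative and supported on $J$. Hence $p_t(J)\ge\widetilde p_t(J)$, and
$$
R_T(v)\ge\mathbb E\sum_{t>t_0}\mathrm{reg}_t. \tag{9}
$$

We also need a stability estimate. Let $w_t=\min_i\widehat L_t(i)$. We show by induction that $w_t-w_{t-1}\le2|K^+|/q(v)$. If this holds before round $t$, then $\eta_t(w_{t-1}-w_{t-n-1})\le\ln2$, and so
$$
\widetilde p_t(i)\le e^{-\eta_t(\widehat L_{t-1}(i)-w_{t-1})}\le2e^{-\eta_t(\widehat L_{t-n-1}(i)-w_{t-n-1})}\le2|K^+|p_t(i).
$$
For a minimizer $i$ of $\widehat L_{t-1}$, the second expression equals one. Since $b_t(i)\ge q(v)p_t(i)$, this action has $\widehat\ell_t(i)\le2|K^+|/q(v)$, which completes the induction. Consequently,
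$$
0\le\omega_t\le\sum_i\frac{\widetilde p_t(i)}{b_t(i)}\le\mathrm{poly}. \tag{10}
$$

**Phases 2 and 3.** The potential is convex in the vector of estimates. Its derivative with respect to the inverse learning rate is an entropy, and so lies in $[0,\ln|K^+|]$. As the rates are nonincreasing,
$$
\psi_t-\psi_{t-1}\ge\widehat\ell_t(a)-\omega_t. \tag{11}
$$
Hence $Y_t=\psi_t+\sum_{t_0<s\le t}\mathrm{reg}_s$ is a submartingale, with $Y_{t_0}=\ln|K^+|/\eta(v)\ge0$.

On $\mathcal E$, Assumption 1 gives
$$
\psi_{t_1}\le M+T^{0.2}+\frac{\ln|K^+|}{\eta_{t_1+1}}\le M+Y_{t_0}+T^{0.42}.
$$
The event $\mathcal E$ is determined at time $t_1$, and $\mathrm{reg}_t=0$ in phase 3. Therefore
$$
\mathbb EY_{t_2}\ge Y_{t_0}+\mathbb E[(\psi_{t_2}-\psi_{t_1})\mathbb 1_{\mathcal E}]\ge\mathbb E[(\psi_{t_2}-M)\mathbb 1_{\mathcal E}]-T^{0.42}. \tag{12}
$$

**Phase 4.** In this phase, $\omega_t$ has conditional mean
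$$
\mathrm{reg}_t=1-\widetilde p_t(a)=1-e^{-\eta_t\psi_{t-1}}.
$$
We apply Azuma's inequality, using (10) and $b_t(a)\ge q(v)$. Except with probability $T^{-10}$, both of the following hold:

- $\sum_{t\in I}\omega_t\ge\sum_{t\in I}\mathrm{reg}_t-T^{0.6}$ for every interval $I$ of phase 4;
- $\widehat L_{t_2}(a)\le t_0+2T^{0.91}$, and thus $\psi_{t_2}\le T/7$.

We claim that, on this event, $\sum_{t>t_2}\omega_t\ge\psi_{t_2}-T^{0.4}$. If $\psi_t\le T^{0.4}$ for some $t\ge t_2$, the claim follows from (11). Otherwise $\mathrm{reg}_t\ge T^{-0.11}$ throughout the phase, and there are two cases.

- Suppose that $\psi_t\le T^{0.6}$ for some $t\in[t_2,3T/4]$. By (11), the sum up to $t$ is at least $\psi_{t_2}-T^{0.6}$. The rest of the sum is at least $T^{0.89}/4-T^{0.6}\ge T^{0.6}$.
- Otherwise $\mathrm{reg}_t\ge1/2$ for all $t_2<t\le3T/4$. Since $t_2\le0.26\,T$, the sum is at least $T/5\ge\psi_{t_2}$.

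This proves the claim. As $\psi_{t_2}\le\mathrm{poly}\cdot T$ surely, we obtain
$$
\mathbb E\sum_{t>t_2}\mathrm{reg}_t\ge\mathbb E\psi_{t_2}-2T^{0.4}.
$$
By (9), $R_T(v)\ge\mathbb EY_{t_2}-2T^{0.4}$, and (12) concludes the proof. ∎

## B Proof of Lemma 4

All probabilities are conditional on the given history. We number the rounds of phase 3 with nonzero losses as $1,\dots,t_0$, and keep the notation of Appendix A. We first show that unfavored actions are unlikely to catch up during the phase. We then show that the estimate of some favored action fluctuates by order $\sigma$.

**Step 1: favored pairs.** Let $(i,v)$ be favored, and consider the potential of agent $v$ with $i$ in place of $a$. It is nonnegative and starts at no more than $\mathrm{poly}\cdot\sqrt T$. Changes of the learning rate increase it by at most $\ln|K^+|/\eta_T$ in total.

Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the update in round $t$ increases it by at most $\widehat\ell_t(i)-\omega_t+\frac{\eta_t}2\langle\widetilde p_t,\widehat\ell_t^{\,2}\rangle$. Summing over the phase gives
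$$
-D_{t_0}(i,v)\le\mathrm{poly}\cdot\sqrt T+\sum_t(1-\omega_t)+\sum_t\frac{\eta_t}2\langle\widetilde p_t,\widehat\ell_t^{\,2}\rangle.
$$
By (10), the first sum is a martingale with increments bounded by $\mathrm{poly}$. The second sum is nonnegative and, again by (10), has expectation at most $\mathrm{poly}\cdot\sqrt T$. This bounds the expected negative part of $D_{t_0}(i,v)$. Since its mean is zero,
$$
\mathbb E|D_{t_0}(i,v)|\le\mathrm{poly}\cdot\sqrt T. \tag{13}
$$

**Step 2: all pairs.** Let $\Delta=M/8$. Let $\theta$ be the first $t$ at which $|D_t(j,u)|>\Delta$ for some pair, with $\theta=t_0$ if there is none. In rounds $t\le\theta$, unfavored pairs have probability at most $T^{-10}$ by (4), so (8) holds.

Define $\varphi(x)=\Delta(e^{-x/\Delta}-1)+x$. This function is nonnegative, is at most $|x|$ for $x\ge-\Delta-1$, and is at least $\Delta/e$ for $|x|\ge\Delta$. For any pair, the conditional mean of $\varphi(D_t)-\varphi(D_{t-1})$ equals $e^{-D_{t-1}/\Delta}\gamma(b_t)$, where
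$$
\gamma(b)=(1-b)\varphi(-1)+b\,\varphi(1/b-1)=\Delta\Big(e^{1/\Delta}\big(1-b+be^{-1/(\Delta b)}\big)-1\Big).
$$
The first expression shows that $\gamma\ge0$ and $\gamma(1/\Delta)\ge1/3$. Differentiating the second shows that $-2\Delta\le\gamma'\le0$. Since $|D_{t-1}|\le\Delta$ for $t\le\theta$, every pair satisfies
$$
e^{-1}\,\mathbb E\sum_{t\le\theta}\gamma(b_t)\le\mathbb E\varphi(D_\theta)\le e\,\mathbb E\sum_{t\le\theta}\gamma(b_t). \tag{14}
$$
The increments of $D$ are at least $-1$, so $\mathbb E\varphi(D_\theta)\le\mathbb E|D_\theta|\le\mathbb E|D_{t_0}|$. For a favored pair, (13) therefore gives
$$
\mathbb E\sum_{t\le\theta}\gamma\big(b_t(i,v)\big)\le\mathrm{poly}\cdot\sqrt T. \tag{15}
$$

For every pair $(j,u)$ there is a favored pair $(i,v)$ such that $b_t(j,u)\ge b_t(i,v)-T^{-9}$ for all $t\le\theta$:

- If $j\in K$, the maximality of $\mathcal I$ provides $v\in\Gamma(u)$ and $i\in S_v$ adjacent to $j$. Then $b_t(j,u)\ge q(v)p_t(i,v)$, and we apply (8).
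- If $j\notin K$, we take $(z,u)$. The only favored actions adjacent to $z$ are those of $Z$, and they are all adjacent to $j$.

By the bounds on $\gamma'$, inequality (15) extends to all pairs. Now (14), Markov's inequality and a union bound yield
$$
\mathbb P(\theta<t_0)\le\mathrm{poly}\cdot\sqrt T/\Delta\le1/10.
$$

**Step 3: fluctuations.** Fix $v$, and choose $i\in S_v$ with $\mathbb E\sum_tp_t(i,v)\le t_0/|S_v|$. Let $\Xi_t=D_t(i,v)-D_t(z,v)$. We may assume that $\mathbb E|\Xi_{t_0}|\le\sigma/10$, since otherwise we are done. Doob's inequality then gives $\mathbb P(\max_t|\Xi_t|>\sigma)\le1/10$.

Call round $t$ *good* if
$$
t\le\theta,\qquad|\Xi_{t-1}|\le\sigma,\qquad p_t(i,v)\le4/|S_v|,\qquad b_t(i,v)>1/\Delta.
$$
These conditions are determined before round $t$. By Step 2, the choice of $i$, and (15), the expected number of good rounds is at least
$$
t_0\Big(1-\frac1{10}-\frac1{10}-\frac14\Big)-\mathrm{poly}\cdot\sqrt T\ge\frac T{16}.
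$$

In a good round, write $b=b_t(i,v)$ and $\pi=q(v)p_t(i,v)$. By (8) and (5),
$$
b\le2\pi\le16Q/\alpha_\boxtimes=16T/\sigma^2.
$$
With probability at least $1/2$, no other agent reveals $i$ to $v$ in this round. Fix any such behavior of the other agents. Agent $v$ plays $i$ with probability $\pi$, and is inactive with probability at least $1/2\ge\pi$. Since $i$ is not adjacent to $z$, the increments of $\Xi$ in these two cases differ by exactly $1/b$. Hence $|\Xi_t-\Xi_{t-1}|\ge1/(2b)$ with conditional probability at least $\pi/2\ge b/4$.

Let $\chi(x)=\sqrt{\sigma^2+x^2}$. This function is convex, and $\chi''\ge1/(12\sigma)$ on $[-2\sigma,2\sigma]$. For $|x|\le\sigma$ and every $\xi$, it follows that
$$
\chi(x+\xi)-\chi(x)-\chi'(x)\xi\ge\frac{|\xi|}{24}\min\Big\{1,\frac{|\xi|}\sigma\Big\}.
$$
The conditional drift of $\chi(\Xi_t)$ is thus always nonnegative, and in a good round it is at least
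$$
\frac1{192}\min\Big\{1,\frac1{2b\sigma}\Big\}\ge\frac{\sigma}{6144\,T}.
$$
We conclude that
$$
\mathbb E|\Xi_{t_0}|\ge\mathbb E\chi(\Xi_{t_0})-\sigma\ge\frac T{16}\cdot\frac\sigma{6144\,T}\ge10^{-5}\sigma.\qquad∎
$$
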